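# Sharp Out-of-Sample Loss Probability Bounds for the Safety First Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roy's safety first rule rests on the fact that a fixed portfolio with Sharpe ratio $\rho$ misses its target with probability at most $q=1/(1+\rho^2)$. In this paper, we ask what remains of this guarantee when the portfolio maximizes the *sample* Sharpe ratio of $n$ assets over $T$ periods, with $n$ comparable to $T$. We show that $q$ has to be replaced by

$$\Psi(q,c)=c+\frac q2+\sqrt{\frac{q^2}{4}+\frac{qc(1-q-c)}{1-q}},\qquad c=\frac nT .$$

The bound holds on average over the sample. Whenever it is below $1/2$, it also holds with high probability at the observed Sharpe ratio, up to a remainder that vanishes uniformly over all distributions and all polytopes of feasible portfolios. Only exchangeability of the returns is assumed, and under this assumption $\Psi$ cannot be lowered. The main step is a high probability leave-one-out bound for constrained least squares, which requires no moments, no margin and no regularization.

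**Keywords:** Finance; Portfolio optimization; Safety first; Sharpe ratio; Generalization bound; Leave-one-out.

## 1 Introduction

**Safety First Portfolio.** Let $\mathcal R\in\mathbb R^n$ be a random return vector and $\theta$ a loss threshold. Roy (1952) proposed to keep $\mathbb P\{-\mathcal R^\top\pi\ge\theta\}$ small by maximizing

$$\rho(\pi)=\frac{\mathbb E[\mathcal R^\top\pi]+\theta}{\sqrt{\mathbb V[\mathcal R^\top\pi]}} .$$

For normal returns this is exact. For any other distribution, Cantelli's inequality bounds the loss probability by $1/(1+\rho(\pi)^2)$ when $\rho(\pi)>0$. An investor, however, maximizes the sample version of the ratio, and its optimal value overstates the true ratio of the chosen portfolio.

**Limitation of Existing Approaches.** Gotoh and Takeda (2012) derive nonparametric loss probability bounds, which lead them to minimize a ratio of $\beta$-CVaR (less $\theta$) to a norm of the portfolio. They observe in their Section 2.4 that the sample safety first rule is the case $\beta=0$ with the sample covariance norm. They therefore expect it to perform well beyond the normal model. Their bound does not decide this: its leading term $1-\beta$ equals one at $\beta=0$, and the norm depends on the sample.

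Vapnik–Chervonenkis theory does apply, but it adds a term of order $\sqrt{n/T}$ (Devroye et al., 1996). In the experiments of Gotoh and Takeda, $T=120$ and $n$ ranges from 20 to 120. In such a regime the order and the constant of this term both matter.

**Recent Developments.** Estimation error in mean-variance portfolios is understood precisely for normal and elliptical returns (Kan and Zhou, 2007; El Karoui, 2010). Chebyshev inequalities with estimated moments are given by Saw et al. (1984) and Stellato et al. (2017). They concern a scalar variable or a whole ellipsoid, rather than an optimized direction.

Margin bounds of optimal order are now known for all halfspaces (Larsen and Schalburg, 2025) and for the hard-margin support vector machine (Hanneke and Kontorovich, 2026). They involve the ratio of a radius to a margin. The compression bounds of Campi and Garatti (2023) need no margin, but they are informative only when part of the sample determines the solution. Every observation affects the safety first portfolio.

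**Similarity between Safety First and Least Squares.** Maximizing the sample Sharpe ratio amounts to regressing the constant 1 on excess returns (Britten-Jones, 1999). The closest earlier result is thus the distribution-free regression bound of Forster and Warmuth (2002). Their predictor is a nonnegative multiple of the least squares prediction. Without constraints, their theorem therefore gives the bound $q+2n/T$ on the loss probability *averaged over the sample*.

An average says little about the one portfolio that the investor holds, and passing to high probability is a real obstacle. The squared loss guarantee of Forster and Warmuth fails with constant probability (Mourtada et al., 2021), and leave-one-out prediction sets have no such guarantee for general algorithms (Bian and Barber, 2023). Positive results for $n$ proportional to $T$, such as Rahnama Rad et al. (2020), restrict the distribution.

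Our contributions are the following.

▷ We bound the out-of-sample loss frequency, with high probability, by $\Psi(\hat q,n/T)+o(1)$, where $\hat q$ is Roy's bound at the observed Sharpe ratio. This holds whenever $\Psi<1/2$. To our knowledge, it is the first distribution-free high probability bound for this portfolio whose limiting penalty is linear in $n/T$.

▷ We prove the corresponding bound on average, with no remainder and no restriction on $\Psi$. It improves on $q+2n/T$ and allows constraints.

▷ We show that $\Psi$ is exactly optimal for exchangeable returns. For independent returns we prove optimality only within a factor 1.55, in the range $\Psi\le1/2$.

▷ We obtain the first result from a finer bound that is computed from the fitted values and leverages of one regression.

Section 2 states the bounds and their tightness. Section 3 presents the finer bound, Section 4 gives numerical values, and Section 5 lists what remains open. All longer proofs are in the appendix.

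## 2 Nonparametric Bounds of the Loss Probability

### 2.1 Sample Sharpe Ratio Maximization

Let $e_n$ be the vector of ones, and let $\Pi\subset\{\pi:e_n^\top\pi=1\}$ be a nonempty polytope fixed in advance. It may include the short-sale constraint. Given returns $R_1,\dots,R_T$ with sample mean $\hat\mu$ and covariance matrix $\hat\Sigma$ (with divisor $T$), let $\hat\pi$ be any measurably chosen solution of

$$\hat\rho:=\max\left\{\frac{\hat\mu^\top\pi+\theta}{\sqrt{\pi^\top\hat\Sigma\pi}}:\pi\in\Pi\right\}.\tag{1}$$

A ratio with nonpositive numerator is read as 0. A ratio with positive numerator and zero denominator is read as $+\infty$. We put $\hat q:=1/(1+\hat\rho^2)$.

The portfolio is then held for $J$ further periods, and its loss frequency is

$$F_J(\hat\pi):=\frac1J\left|\{t\in\{T+1,\dots,T+J\}:-R_t^\top\hat\pi\ge\theta\}\right| .$$

We assume that $T\ge3$ and that $R_1,\dots,R_{T+J}$ are exchangeable. This covers i.i.d. returns, and also a random split of any fixed data set. For i.i.d. returns we allow $J=\infty$, in which case $F_\infty(\hat\pi)$ is the true loss probability of $\hat\pi$ given the sample.

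### 2.2 Loss Probability Bounds

For $q,c\ge0$ with $q+c<1$, let $\Psi(q,c)$ be the function in the abstract. Equivalently, it is the larger root $p$ of

$$p^2-(q+2c)p+\frac{c^2}{1-q}=0.\tag{2}$$

For $q+c\ge1$, put $\Psi(q,c):=1$.

**Theorem 1** *There is a universal constant $C$ such that, for every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If $\Psi(\hat q,n/T)<1/2$, then*

$$F_J(\hat\pi)\le\Psi\!\left(\hat q,\frac nT\right)+C\ln\frac T\delta\,\left(\frac{\sqrt n}{T}+\frac1{\sqrt J}\right)^{1/3}.\tag{3}$$

For i.i.d. returns and $J=\infty$, the remainder is $O(T^{-1/6}\ln(T/\delta))$ uniformly in $n\le T$. The returns need not have a mean, and $\hat\Sigma$ may be singular.

On average the remainder can be dropped. Let $\rho$ be the supremum of the true ratio $\rho(\pi)$ over portfolios in $\Pi$ with finite variance, under the conventions above. Set $\rho=0$ if there is no such portfolio.

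**Theorem 2** *With $q=1/(1+\rho^2)$, one has*

$$\mathbb P\{-R_{T+1}^\top\hat\pi\ge\theta\}\le\Psi\!\left(q,\frac n{T+1}\right).\tag{4}$$

Since $\Psi(q,0)=q$, Roy's bound is recovered as $n/T\to0$. For $q+c<1$ we show in Section A.2 that

$$q+c\le\Psi(q,c)\le\min\left\{q+2c,\ \tfrac43(q+c)\right\}.\tag{5}$$

**Remark 1** No bound of the form (3) holds simultaneously for all portfolios. Let $\mathcal R+\theta e_n$ be uniform on the $n$ unit vectors, with $n\le T$ even, and invest equally in the $n/2$ assets that paid most often. The loss probability is $1/2$. The value of $1/(1+\hat\rho^2)$ for this portfolio is the sample frequency of the other assets, which is typically below $1/2$ by an amount of order $\sqrt{n/T}$. The proof must therefore use the optimality of $\hat\pi$.

### 2.3 On the Tightness of the Bounds

Fix $q,c>0$ with $q+c<1$, and a small $\eta>0$.

**Proposition 1** *Let $J=o(T)$. There are exchangeable returns and polytopes $\Pi$ such that, as $T\to\infty$:*

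1. *$\limsup n/T\le c+\eta$;*
2. *both $\hat q$ and $1/(1+\rho^2)$ tend to $q$;*
3. *$\mathbb E[F_J(\hat\pi)]\to\Psi(q,c)$, and $F_J(\hat\pi)\to\Psi(q,c)$ in probability if $J\to\infty$.*

Hence no smaller continuous function can replace $\Psi$ in Theorem 2, or in Theorem 1 within its range. Independence cannot remove the penalty either.

**Proposition 2** *There are i.i.d. returns, polytopes $\Pi$ and solutions $\hat\pi$ of (1) with $n/T\to c$, $1/(1+\rho^2)\le q+\eta$ and $\mathbb P\{\hat q\le q+\eta\}\to1$, for which*

$$\liminf_{T\to\infty}\mathbb P\{-R_{T+1}^\top\hat\pi\ge\theta\}\ge q+c\left(1-e^{-(1-q-\eta)/c}\right).$$

If $\Psi(q,c)\le1/2$, then (5) gives $(1-q)/c\ge2$. As $\eta\to0$, the upper and lower bounds then differ by a factor of at most $\frac43(1-e^{-2})^{-1}<1.55$.

## 3 A Bound Based on Leverages

### 3.1 Reformulation of the Fractional Program as a Regression

Put $x_t:=R_t+\theta e_n$, so that $\pi$ incurs a loss in period $t$ exactly when $x_t^\top\pi\le0$. Let $K:=\{r\pi:r\ge0,\ \pi\in\Pi\}$. For a set $S$ of periods, define

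$$Q_S(w):=\sum_{t\in S}(1-x_t^\top w)^2,\qquad Q(S):=\min_{w\in K}Q_S(w),\qquad A_S:=\sum_{t\in S}x_tx_t^\top .$$

The minimum is attained because $K$ is polyhedral.

Suppose that $x_t^\top\pi$ has mean $\mu$ and variance $\sigma^2$ over $S$. If $\mu>0$, then $\min_{r\ge0}Q_S(r\pi)/|S|=\sigma^2/(\mu^2+\sigma^2)$. Otherwise this minimum is 1. For $S=\{1,\dots,T\}$ we thus have $\hat q=Q(S)/T$. If $\hat\rho>0$, a positive multiple of $\hat\pi$ minimizes $Q_S$ on $K$. If $\hat\rho=0$, then $w=0$ does.

For a minimizer $\hat w$ and any $w\in K$, first-order optimality gives

$$(w-\hat w)^\top A_S(w-\hat w)\le Q_S(w)-Q(S).\tag{6}$$

In particular, the *fitted values* $f_t^S:=x_t^\top\hat w$, $t\in S$, do not depend on the minimizer.

Let $H^S:=(x_s^\top A_S^+x_t)_{s,t\in S}$ be the hat matrix, where $A_S^+$ is the pseudoinverse. Its diagonal entries are the *leverages*

$$h_t^S=\sup_{w\in\mathbb R^n}\frac{(x_t^\top w)^2}{w^\top A_Sw}\in[0,1]\qquad(0/0:=0).$$

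They do not increase when $S$ grows. Since $K$ is a cone and $H^S$ is an orthogonal projection,

$$\sum_{t\in S}f_t^S=\sum_{t\in S}(f_t^S)^2=|S|-Q(S),\qquad\sum_{t\in S}h_t^S=\sum_{s,t\in S}(H_{st}^S)^2=\operatorname{rank}A_S\le n.\tag{7}$$

### 3.2 Deletion of One Observation

The classical leave-one-out formulas survive the constraints as inequalities.

**Lemma 1** *Let $t\notin S$, $V=S\cup\{t\}$, $f=f_t^V$ and $h=h_t^V$. Let $\hat w$ be any minimizer of $Q_S$ on $K$.*

*(i) If $f>1$, then $x_t^\top\hat w>1$. If $f\le1$, then $(1-h)x_t^\top\hat w\ge f-h$. In particular, $x_t^\top\hat w\le0$ implies $f\le h$.*

*(ii) If $h<1$, then $Q(V)-Q(S)\le(1-f)^2/(1-h)$.*

A period with $f>h$ would thus have been safe even if it had been left out of the sample. We count such periods with the function

$$\chi_L(f,h):=\Big[\min\big\{1,\ L(f-h),\ L(1-h)-(1-f)^2\big\}\Big]^+,\qquad L\ge4,$$

where $[z]^+=\max\{z,0\}$. It is $L$-Lipschitz in each argument on $\mathbb R\times[0,1]$. As $L\to\infty$, it increases to the indicator of $\{f>h,\ h<1\}$.

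**Theorem 3** *Let $f_t$ and $h_t$ be the fitted values and leverages of $\{1,\dots,T\}$. There is a universal constant $C$ such that, for every $L\ge4$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F_J(\hat\pi)\le1-\frac1T\sum_{t=1}^T\chi_L(f_t,h_t)+CL\ln\frac T\delta\,\left(\frac{\sqrt n}{T}+\frac1{\sqrt J}\right)^{1/3}.\tag{8}$$

The difficulty is that least squares is unstable: deleting one observation of high leverage can change all predictions. The proof deletes only observations with $\chi_L>0$, and by Lemma 1(ii) each such deletion lowers $Q$ by less than $L$. A sample violating (8) then stays nearly violating for many deletions. Double counting shows that the probability of a nearly violating sample grows geometrically along the way, so it must have been small at the start. Comparing sample sizes through deletions is also central in Campi and Garatti (2023) and Hanneke and Kontorovich (2026).

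### 3.3 From Leverages to the Function $\Psi$

For $0\le a<1\le b$, let

$$Z_{a,b}(f,h):=\frac{(b-f)^2+2(b-a)h}{b^2-a^2}=1+\frac{(f-a)^2-2(b-a)(f-h)}{b^2-a^2}.\tag{9}$$

For $h\ge0$, the two expressions show that $Z_{a,b}\ge\mathbf 1\{f\le h\}$.

**Lemma 2** *Let $q,c>0$, $q+c<1$ and $p=\Psi(q,c)$. Put $a=c/p$ and $b=(1-q-c)/(1-p)$. Then $0<a<1<b$, and the following hold.*

*(i) $pa+(1-p)b=pa^2+(1-p)b^2=1-q$.*

*(ii) If random variables $f,h$ satisfy $\mathbb Ef=\mathbb Ef^2\ge1-q$ and $\mathbb Eh\le c$, then $\mathbb EZ_{a,b}(f,h)\le p$.*

*(iii) If $p\le1/2$, then $1-\chi_9\le Z_{a,b}$ on $\mathbb R\times[0,1]$.*

Theorems 1 and 2 follow by combining this lemma with Theorem 3 and Lemma 1, respectively.

## 4 Numerical Example

Table 1 evaluates the formulas for the ratios $n/T$ given by 10, 20 and 40 assets and 120 observations. The ratio $\rho$ is measured from the loss threshold, so it is large when $\theta$ is a severe loss.

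**Table 1:** $\Psi(q,c)$, with the i.i.d. lower bound of Proposition 2 ($\eta\to0$) in parentheses

| $\rho$ | Roy's bound $q$ | $c=1/12$ | $c=1/6$ | $c=1/3$ |
|---|---|---|---|---|
| 2 | 0.20 | 0.34 (0.28) | 0.46 (0.37) | 0.65 (0.50) |
| 3 | 0.10 | 0.23 (0.18) | 0.34 (0.27) | 0.54 (0.41) |
| 5 | 0.04 | 0.16 (0.12) | 0.26 (0.20) | 0.45 (0.35) |

With 20 assets, ten years of monthly data and $\rho=3$, Theorem 2 guarantees a loss probability of at most about 0.34, against 0.10 for known moments. The remainder in Theorem 1 is not small at this sample size.

## 5 Concluding Remarks

The sample safety first portfolio has an out-of-sample guarantee for every return distribution, as Gotoh and Takeda expected. Its worst case under exchangeability is described by $\Psi$, so estimation adds asymptotically between $n/T$ and $2n/T$ to Roy's bound. For the realized portfolio, the guarantee can be read from the in-sample Sharpe ratio.

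Three points remain open. We have not determined the exact curve for independent returns. We have proved the high probability form of the curve only for $\Psi<1/2$. Finally, we do not expect the exponent in the remainder of (3) to be optimal.

## A Proof of the Propositions

### A.1 Proof of Lemma 1

Let $w$ minimize $Q_V$ on $K$, and put $\Delta=w-\hat w$ and $d=x_t^\top\Delta$. The optimality of $w$ and of $\hat w$ gives

$$\nabla Q_S(w)^\top\Delta\le2(1-f)d,\qquad\nabla Q_S(\hat w)^\top\Delta\ge0.$$

Subtracting, we get $\Delta^\top A_S\Delta\le(1-f)d$. The definition of leverage gives $d^2\le h(\Delta^\top A_S\Delta+d^2)$, that is,

$$(1-h)(x_t^\top\Delta)^2\le h\,\Delta^\top A_S\Delta.\tag{10}$$

This inequality holds for every vector $\Delta$.

(i) If $f>1$, then $d\le0$, so $x_t^\top\hat w=f-d>1$. If $f\le1$, then $(1-h)d^2\le h(1-f)d$ implies $(1-h)d\le h(1-f)$, the case $d\le0$ being trivial. Hence $(1-h)(f-d)\ge f-h$.

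(ii) Expanding $Q_S(\hat w)$ around $w$ and using (10), we obtain

$$Q(V)-Q(S)\le(1-f)^2+2(1-f)d-\Delta^\top A_S\Delta\le(1-f)^2\Big(1+\frac h{1-h}\Big).\qquad\square$$

### A.2 Proof of Lemma 2

The left side of (2) equals $-cq(1-q-c)/(1-q)<0$ at $q+c$, and $(1-q-c)^2/(1-q)>0$ at 1. Therefore $q+c<p<1$, which gives $0<a<1<b$.

(i) The first moment is immediate. The identity $c^2/p+(1-q-c)^2/(1-p)=1-q$ becomes (2) on clearing denominators.

(ii) When $\mathbb Ef=\mathbb Ef^2$,

$$\mathbb EZ_{a,b}=\frac{b^2-(2b-1)\mathbb Ef+2(b-a)\mathbb Eh}{b^2-a^2}.$$

This is largest for $\mathbb Ef=1-q$ and $\mathbb Eh=c$. By (i), these are the moments of the law with mass $p$ at $(f,h)=(a,a)$ and mass $1-p$ at $(b,0)$. Since $Z_{a,b}(a,a)=1$ and $Z_{a,b}(b,0)=0$, the largest value is $p$.

Integrating $Z_{0,1}$ and $Z_{1/2,1}$ against the same law gives the upper bounds in (5). The cases $q=0$ and $c=0$ of (5) follow by continuity.

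(iii) By (i), $pa(1-a)=(1-p)b(b-1)$, so $b(b-1)\le a(1-a)$. With $u=b-1$ and $v=1-a$, this reads $u^2+v^2\le v-u$, or $(u+\frac12)^2+(v-\frac12)^2\le\frac12$. Consequently,

$$1\le a+b\le2-u^2,\qquad b-a=u+v\le1 .$$

Suppose that $z:=1-Z_{a,b}(f,h)>0$. The two forms of (9) give

$$z\le1-\frac{2h}{a+b}\le1-h,\qquad z\le\frac{2(f-h)}{a+b}\le2(f-h).$$

Moreover, $z>0$ means that $(b-f)^2<(b-a)(a+b-2h)$. This yields both $u^2\le2(1-h)$ and $(b-f)^2\le2(1-h)$. Hence

$$(1-f)^2\le2u^2+2(b-f)^2\le8(1-h).$$

All three terms in the minimum defining $\chi_9$ are therefore at least $z$. $\square$

### A.3 A Lemma on Directions That Are Small in the Sample

Fix vectors $x_1,\dots,x_P\in\mathbb R^n$. For $s\notin S$, put $m_S(s):=1-h_s^{S\cup\{s\}}$. It equals $1/(1+x_s^\top A_S^+x_s)$ if $x_s$ lies in the range of $A_S$, and 0 otherwise. It does not decrease when $S$ grows.

**Lemma 3** *Let $S$ be a uniformly random subset of $\{1,\dots,P\}$ of size $N$, where $1\le N<P$. Put*

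$$u=P-N,\qquad\tau=\frac{3\sqrt n}N+\frac1{\sqrt u},\qquad\ell=2\log_2(2N).$$

*Let $r\ge1$ be an integer and let $B\ge r$. With probability at least $1-\ell e^{-r}$, every $\Delta$ with $\Delta^\top A_S\Delta\le B$ satisfies*

$$\frac1u\sum_{s\notin S}m_S(s)\min\{1,|x_s^\top\Delta|\}\le8\ell\sqrt{\tau B}.\tag{11}$$

**Proof.** *One scale.* Fix $B'>0$ and put $\mu=2\sqrt{\tau(B'+8r)}$. For $0\le i\le r$, let $\mathcal F_i$ be the family of sets $S$ of size $N+2i$ for which some $\Delta$ satisfies

$$\Delta^\top A_S\Delta\le B'+8i,\qquad\sum_{s\in D}m_S(s)\ge\mu u-2i,$$

where $D:=\{s\notin S:m_S(s)>0,\ 1\le|x_s^\top\Delta|\le2\}$. Write $\mathbb P(\mathcal F_i)$ for the proportion of such sets among all sets of that size. We claim that $\mathbb P(\mathcal F_0)\le e^{-r}$.

If $\mu>1$, then $\mathcal F_0$ is empty. Otherwise $u\ge\mu u\ge\mu^2u\ge32r$.

Let $i<r$, and fix a witness $\Delta$ for each $S\in\mathcal F_i$. Adding any two elements of $D$ to $S$ gives a member of $\mathcal F_{i+1}$.

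For $s\in D$, put $v_s=m_S(s)(A_S^+)^{1/2}x_s$, so that $\|v_s\|_2^2\le1/4$. Let $G=\sum_{s\in D}v_sv_s^\top$ and $z=A_S^{1/2}\Delta$. Then $v_s^\top z=m_S(s)x_s^\top\Delta$, and the Cauchy–Schwarz inequality gives

$$z^\top Gz\ge\sum_{s\in D}m_S(s)^2\ge\frac{\mu^2u}4 .$$

As $\|z\|_2^2\le B'+8r$, the Frobenius norm of $G$ is at least $\tau u$. Therefore

$$\sum_{s\ne t\in D}(v_s^\top v_t)^2\ge\tau^2u^2-\frac u{16}\ge\frac{\tau^2u^2}2 .\tag{12}$$

Now let $V=S\cup\{s,t\}$ with distinct $s,t\in D$, and let $W$ be the $2\times2$ Gram matrix of $x_s,x_t$ with respect to $A_S^+$. By the Woodbury formula, the corresponding block of $H^V$ is $I-(I+W)^{-1}$. Thus

$$|H_{st}^V|=\frac{|W_{st}|}{(1+W_{ss})(1+W_{tt})-W_{st}^2}\ge|v_s^\top v_t|.$$

Choose $S$ uniformly of size $N+2i$, and then an ordered pair $s\ne t$ uniformly outside $S$. Equivalently, choose $V$ uniformly and the pair uniformly inside $V$. By (12) and (7),

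$$\frac{\tau^2}2\,\mathbb P(\mathcal F_i)\le\mathbb E\big[\mathbf 1\{V\in\mathcal F_{i+1}\}(H_{st}^V)^2\big]\le\frac n{N^2}\,\mathbb P(\mathcal F_{i+1})\le\frac{\tau^2}9\,\mathbb P(\mathcal F_{i+1}).$$

Hence $\mathbb P(\mathcal F_0)\le(2/9)^r\le e^{-r}$, as claimed.

*All scales.* We may assume $\tau B\le1$, since otherwise (11) is trivial. Then $B\le N$. A term of the sum in (11) with $|x_s^\top\Delta|<1/N$ is at most $1/N$. So is a term with $|x_s^\top\Delta|>N$, because (10) gives $m_S(s)\le B/N^2$. Together these terms contribute at most $1/N\le\sqrt{\tau B}$ to the left side.

The other terms are covered by at most $\ell$ ranges $2^l\le|x_s^\top\Delta|\le2^{l+1}$, $l\in\mathbb Z$. For each range, apply the claim with $B'=4^{-l}B$ to the vector $2^{-l}\Delta$. Outside an event of probability $\ell e^{-r}$, each range contributes at most

$$\min\{1,2^{l+1}\}\cdot2\sqrt{\tau(4^{-l}B+8r)}\le2\sqrt{\tau(4B+8r)}\le7\sqrt{\tau B}.$$

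Summing proves (11). $\square$

### A.4 Proof of Theorem 3

First let $J<\infty$. By exchangeability, we may fix the $P=T+J$ vectors and take the sample to be a uniformly random subset of size $T$. Write $\chi=\chi_L$ and $\chi_t^S=\chi(f_t^S,h_t^S)$. Put

$$\lambda=\ln\frac T\delta,\qquad\kappa=\frac{\sqrt n}T+\frac1{\sqrt J},\qquad\varepsilon=C_0L\lambda\kappa^{1/3},\qquad k=\left\lceil\frac{2\lambda}\varepsilon\right\rceil,$$

where $C_0$ is a large universal constant. We prove (8) with remainder $6\varepsilon$, so we may assume $\varepsilon\le1/5$.

We have $L^3\lambda^2k\kappa\le3\varepsilon^2/C_0^3$, $\lambda\ge1$, and $1/T,1/J\le\kappa$. For $C_0$ large enough, it follows that

$$k\le\frac T2,\qquad\frac kJ\le\varepsilon,\qquad\frac{(L+1)k}T+L\sqrt{\frac{Lk}T}\le\varepsilon,\qquad40\lambda L\sqrt{6\kappa Lk}\le\varepsilon.\tag{13}$$

For $0\le i\le k$, call a set $S$ of size $T-i$ *regular* if

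$$\frac L{J+i}\sum_{s\notin S}m_S(s)\min\{1,|x_s^\top\Delta|\}\le\varepsilon\quad\text{whenever }\Delta^\top A_S\Delta\le Lk.$$

Apply Lemma 3 with $B=Lk$ and $r=\lceil6\lambda\rceil\le B$. Here $\tau\le6\kappa$ and $\ell\le5\lambda$. By (13), a uniformly random set of size $T-i$ fails to be regular with probability at most $\delta':=5\lambda e^{-6\lambda}$.

Fix $g\in\{0,1/T,\dots,1\}$ with $g\ge5\varepsilon$. For $0\le i\le k$, let $\mathcal E_i$ be the family of sets $S$ of size $T-i$ for which some $w\in K$ satisfies

(a) $Q_S(w)\le Q(S)+Li$;

(b) $\sum_{t\in S}\chi(x_t^\top w,h_t^S)\ge gT-(L+1)i$;

(c) $|\{s\notin S:x_s^\top w>0\}|\le(g-5\varepsilon)J+i$.

*Step 1. If $V\in\mathcal E_i$, $i<k$ and $\chi_t^V>0$, then $V\setminus\{t\}\in\mathcal E_{i+1}$.*

Keep the same $w$. Since $\chi_t^V>0$, we have $(1-f_t^V)^2<L(1-h_t^V)$. Lemma 1(ii) gives $Q(V)\le Q(V\setminus\{t\})+L$, which proves (a).

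When $t$ is deleted, no remaining leverage decreases. By (7), their total increase is at most $h_t^V\le1$. The sum in (b) thus loses at most 1 from the deleted term and at most $L$ from the others. The count in (c) grows by at most 1.

*Step 2. If $V\in\mathcal E_i$, then $\frac1{|V|}\sum_{t\in V}\chi_t^V\ge g-\varepsilon$.*

By (a) and (6), $\sum_{t\in V}|f_t^V-x_t^\top w|\le\sqrt{TLk}$. The Lipschitz property, (b) and (13) give $\sum_{t\in V}\chi_t^V\ge(g-\varepsilon)T$.

*Step 3. If $S\in\mathcal E_i$ is regular, then $\frac1{J+i}\sum_{s\notin S}\chi_s^{S\cup\{s\}}\le g-3\varepsilon$.*

Let $\hat w$ minimize $Q_S$ on $K$ and put $\Delta=\hat w-w$. By (a) and (6), $\Delta^\top A_S\Delta\le Lk$. By (c) and (13), the indices with $x_s^\top w>0$ contribute at most $g-4\varepsilon$ to the average.

For any other index, $x_s^\top\hat w\le|x_s^\top\Delta|$. Since $\chi\le L(1-h)$ and $\chi\le L[f-h]^+$, the two cases of Lemma 1(i) give

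$$\chi_s^{S\cup\{s\}}\le L\,m_S(s)\min\{1,[x_s^\top\hat w]^+\}\le L\,m_S(s)\min\{1,|x_s^\top\Delta|\}.$$

By regularity, these indices contribute at most $\varepsilon$.

*Step 4. Double counting.*

Let $i<k$. Choose $V$ uniformly of size $T-i$ and $t$ uniformly in $V$. Then $S=V\setminus\{t\}$ is uniform of size $T-i-1$, and $t$ is uniform outside $S$. Steps 2, 1 and 3, in this order, yield

$$(g-\varepsilon)\mathbb P(\mathcal E_i)\le\mathbb E\big[\mathbf 1\{V\in\mathcal E_i\}\chi_t^V\big]\le\mathbb E\big[\mathbf 1\{S\in\mathcal E_{i+1}\}\chi_t^V\big]\le(g-3\varepsilon)\mathbb P(\mathcal E_{i+1})+\delta'.$$

Since $4\varepsilon\le g-\varepsilon\le1$, this gives $\mathbb P(\mathcal E_i)\le(1-2\varepsilon)\mathbb P(\mathcal E_{i+1})+\delta'/(4\varepsilon)$. Iterating, and using $\varepsilon^2\ge\lambda/T$, we obtain

$$\mathbb P(\mathcal E_0)\le e^{-2\varepsilon k}+\frac{\delta'}{8\varepsilon^2}\le e^{-4\lambda}+Te^{-6\lambda}\le\frac{2\delta}{T^4}.$$

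There are at most $T+1$ values of $g$. With probability at least $1-\delta$, the sample therefore belongs to $\mathcal E_0$ for none of them.

On this event, take $g=\lfloor\sum_t\chi(f_t,h_t)\rfloor/T$. If $g\ge5\varepsilon$, the fitted values are not all zero, so a positive multiple $w$ of $\hat\pi$ is a minimizer. It satisfies (a) and (b) with $i=0$, and hence violates (c). Thus $F_J(\hat\pi)\le1-g+5\varepsilon$. This inequality is trivial if $g<5\varepsilon$. As $1/T\le\varepsilon$, (8) follows.

For i.i.d. returns, $F_J(\hat\pi)\to F_\infty(\hat\pi)$ almost surely as $J\to\infty$. Fatou's lemma gives the case $J=\infty$. $\square$

### A.5 Proof of Theorems 1 and 2

For Theorem 1, let $c=n/T$ and suppose $\Psi(\hat q,c)<1/2$. Take $q'>\hat q$ with $\Psi(q',c)\le1/2$. By (7), the empirical law of $(f_t,h_t)$ satisfies the hypothesis of Lemma 2(ii) for $(q',c)$. Parts (ii) and (iii) give

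$$1-\frac1T\sum_{t=1}^T\chi_9(f_t,h_t)\le\Psi(q',c).$$

Let $q'\downarrow\hat q$ and apply Theorem 3 with $L=9$.

For Theorem 2, let $c=n/(T+1)$, and assume $q+c<1$, since otherwise there is nothing to prove. Let $V=\{1,\dots,T+1\}$ and $(f,h)=(f_{T+1}^V,h_{T+1}^V)$. A loss in period $T+1$ implies $f\le h$, by Lemma 1(i). This includes the case $\hat\rho=0$, where we take $\hat w=0$.

As in Section 3.1, $q=\inf_{w\in K}\mathbb E(1-x_1^\top w)^2$, so $\mathbb EQ(V)\le(T+1)q$. Exchangeability and (7) give $\mathbb Ef=\mathbb Ef^2\ge1-q$ and $\mathbb Eh\le c$. By (9) and Lemma 2(ii), $\mathbb P\{f\le h\}\le\Psi(q',c)$ for every $q'\in(q,1-c)$. Let $q'\downarrow q$. $\square$

### A.6 Proof of Proposition 1

We first describe how to turn a regression into a market. Given a random vector $\xi=(\xi_0,\dots,\xi_{n-1})$, define excess returns $\xi_0,\ \xi_0+\xi_1,\dots,\xi_0+\xi_{n-1}$, and let

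$$\Pi=\{\pi:e_n^\top\pi=1,\ |\pi_l|\le U\text{ for }l\ge1\}.$$

Regression over $K$ is then the regression of 1 on $\xi$ over the cone $\{w:|w_l|\le Uw_0\text{ for }l\ge1\}$. Our examples have finite support. For $U$ large, this cone therefore contains a prescribed unconstrained minimizer with $w_0>0$ for each sample that has one. Let $\iota_0,\dots,\iota_{n-1}$ be the unit vectors.

Take $p,a,b$ from Lemma 2. Choose integers $d<k$, with $d$ even, such that $a':=d/k$ lies in $(a,a+\eta]$. There are vectors $y_1,\dots,y_k\in\mathbb R^d$ with

$$\sum_iy_i=0,\qquad\sum_iy_iy_i^\top=I,\qquad\|y_i\|_2^2=a'.$$

For instance, take the rows of the $k\times d$ matrix whose columns are the normalized discrete cosine and sine vectors of frequencies $1,\dots,d/2$.

Form a population of $P=T+J$ vectors as follows. It contains $\lfloor pP/k\rfloor$ blocks. Each block has its own $d$ coordinates and consists of the $k$ vectors $a\iota_0+y_i$, with $y_i$ placed in those coordinates. All remaining vectors equal $b\iota_0$. List the population in uniformly random order. Then $n/T\to pa'\le c+\eta$.

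Fix $w_0$ and minimize over the coordinates of one block. If the block lies entirely in the sample, it contributes $k(1-aw_0)^2$, because $\sum_iy_i=0$. Otherwise it contributes $k'(1-aw_0)^2$ for some $k'\in[0,k]$. At most $J=o(T)$ blocks are incomplete. The objective divided by $T$ is thus a quadratic in $w_0$ whose coefficients converge to those of

$$p(1-aw_0)^2+(1-p)(1-bw_0)^2.$$

By Lemma 2(i), $\hat w_0\to1$ and $\hat q\to q$. The same calculation for the whole population gives $1/(1+\rho^2)\to q$.

Consider a test vector $a\iota_0+y_i$ that is the only one missing from its block. The fitted coefficient vector of that block is

$$(1-a\hat w_0)(I-y_iy_i^\top)^{-1}(-y_i)=-\frac{1-a\hat w_0}{1-a'}\,y_i .$$

The prediction at the test vector is therefore $(a\hat w_0-a')/(1-a')$, which is negative for large $T$. The vectors $b\iota_0$ have positive predictions.

A test vector belongs to a block with probability tending to $p$. It shares its block with another test vector with probability $O(kJ/P)\to0$. Hence $\mathbb EF_J\to p$. If $J\to\infty$, the fraction of test vectors lying in blocks has variance $O(1/J)$, which gives convergence in probability. $\square$

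### A.7 Proof of Proposition 2

Use the market of Section A.6 with $n-1=\lceil cT\rceil$, and put $\Omega=8T+3$. Let

$$\xi=\begin{cases}0&\text{with probability }q,\\ \iota_0/2&\text{with probability }\eta,\\ \iota_0+\Omega^i\iota_l&\text{with probability }1-q-\eta.\end{cases}$$

In the last case, the group $l\in\{1,\dots,n-1\}$ and the level $i\in\{1,\dots,T^3\}$ are independent and uniform. The choice $w=\iota_0$ has mean squared residual $q+\eta/4$. This proves the assertions on $\rho$ and, by the law of large numbers, on $\hat q$.

With probability tending to one, the sample contains $N\ge1$ copies of $\iota_0/2$. For fixed $w_0$, the optimal coefficient of an observed group is

$$w_l=(1-w_0)\frac{\sum_t\Omega^{i_t}}{\sum_t\Omega^{2i_t}},$$

where the sums run over the observations of that group. Up to a constant, the remaining objective is $M(1-w_0)^2+N(1-w_0/2)^2$ with $0\le M\le T$. Hence

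$$1+\frac1{4T+1}\le\hat w_0\le2.$$

If $i^*$ is the highest observed level of group $l$, then $\hat w_l\le-\Omega^{-i^*}/(4T+1)$. A new vector of this group with a higher level has prediction at most $2-\Omega/(4T+1)<0$. For an unobserved group, choose $\hat w_l=-1$, which also gives a negative prediction.

Period $T+1$ is thus a loss if $\xi_{T+1}=0$, or if it has the strictly highest level in its group among the $T+1$ observations. Ties between levels have probability $O(1/T)$. By symmetry, the probability of the second event is, up to $o(1)$, the expected number of occupied groups divided by $T+1$. This tends to $c(1-e^{-(1-q-\eta)/c})$. $\square$
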